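# Near-optimal worst-case distortion from $O(\sqrt m)$ queries: A sampling view of unit-sum voting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a preference profile a randomized social choice function must read in order to achieve low distortion. Agents have unit-sum utilities over $m$ alternatives, and welfare is taken in expectation over all random choices, including the choice of whom to ask. Let $D(m)=\Theta(\sqrt m)$ be the best worst-case distortion attainable from the entire profile. For every fixed $\varepsilon>0$, we attain distortion $D(m)+\varepsilon\sqrt m$ by reading only $O(\sqrt m)$ entries of the profile *in total*, for any number $n$ of agents. An explicit variant has distortion below $1.16\sqrt m$, improving on the $2\sqrt m$ guarantee of the stable lottery rule. For $n\ge m^{3/2}$, the number of entries is optimal up to a constant factor: the best distortion attainable from $q$ entries, or even from $q$ complete rankings, is $\Theta\big(\sqrt{m\log(2+\sqrt m/q)}\big)$. For such $n$, and $k$ complete rankings with $2\le k=o(\sqrt m)$, the optimum is $(1+o(1))\sqrt{(m/2)\ln(\sqrt m/k)}$.

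*Keywords:* Computational social choice, distortion, query complexity

## 1. Introduction

A ranking records which alternatives an agent prefers, but not by how much. A social choice function that sees only rankings must therefore give up some social welfare. Its *distortion* [15] is the worst-case ratio between the optimal welfare and the expected welfare that it obtains.

Boutilier et al. [4] studied randomized functions for $m$ alternatives when each agent's utilities sum to one. They proved a lower bound of $\Omega(\sqrt m)$ and an upper bound of $O(\sqrt m\log^* m)$. Ebadian et al. [9] later improved the upper bound to $2\sqrt m$, leaving the leading constant between $1/2$ and $2$. Both upper bounds come from functions that take every agent's ranking as input.

Boutilier et al. also obtained distortion $O(\sqrt{m\log m})$ from the *harmonic* scoring function. That function can be implemented with a single question, which asks a random agent for the alternative in one random position. So one entry of the profile gives $O(\sqrt{m\log m})$, while all $nm$ entries give $\Theta(\sqrt m)$. In this paper we determine what happens in between.

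### 1.1. Our results

All results concern unit-sum utilities. Let $D(m)$ be the optimal worst-case distortion when the entire profile is available. We consider two models of access.

In Section 3 we study the *sampling model*, where a function adaptively consults $k$ agents and sees their complete rankings. For $n\ge m^{3/2}$ and $2\le k=o(\sqrt m)$, the optimal distortion is
$$(1+o(1))\sqrt{\tfrac m2\ln\tfrac{\sqrt m}{k}}$$
(Theorems 3.1 and 3.3). In such electorates, distortion $O(\sqrt m)$ thus requires consulting $\Omega(\sqrt m)$ agents.

In Section 4 we study the more restrictive *query model*, where each query reveals one position of one ranking. Our main result (Theorem 4.1) is that $O(\varepsilon^{-7}\sqrt m)$ queries suffice for distortion $D(m)+\varepsilon\sqrt m$, for all $n$, $m$ and $\varepsilon\in(0,1]$. For fixed $\varepsilon$ and large $m$, most alternatives never appear in any answer. An explicit version has distortion at most $(2/\sqrt3+\varepsilon)\sqrt m$. For small $\varepsilon$ this improves on $2\sqrt m$, the best published bound we know of even with unlimited access. We also find the optimal distortion for every query budget, up to a constant factor, when $n\ge m^{3/2}$ (Theorem 4.3).

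### 1.2. Perspective and related work

The closest results are those of Boutilier et al. [4] and Ebadian et al. [9]. The latter build on the stable lotteries of Cheng et al. [7]. From these papers we take the idea of mixing with the uniform distribution, and the minimax argument in which one answers an opponent's mixed strategy by imitating it. The per-agent description of distortion used in Appendix A is due to Ebadian et al. [8].

Sampling agents has been studied for *metric* distortion, notably by Gross et al. [11] and Fain et al. [10]. In the Random Referee mechanism of [10], a random agent chooses between the favorites of two others, and the authors also discuss using more nominators. Our shortlist procedures have the same shape, but nominations come from random positions, and the analysis uses no metric.

For unit-sum utilities, Mandal et al. [13] limit the number of bits sent by each agent, and Borodin et al. [3] limit agents to their top few choices. Those are per-agent budgets, whereas ours cover the whole electorate. Bhaskar et al. [1] prove a lower bound of $\Omega(\sqrt{m\log m})$ for truthful ordinal functions. We do not require truthfulness.

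Our main construction builds on Blackwell approachability [2], in the form of regret matching [12] with truncation at zero [16], and on online-to-batch conversion [6]. The usual Euclidean analysis has error of order $1/\sqrt k$ after $k$ samples, which here would call for order $m$ agents. We add a capping step that reduces this to order $\sqrt m$. The random relabeling in our lower bound is a standard device from distribution testing [17].

## 2. Preliminaries

There is a set $N$ of $n$ agents and a set $A$ of $m$ alternatives. Write $[m]=\{1,\dots,m\}$. A ranking is a bijection $\sigma:A\to[m]$, with position 1 the best, and a profile is $\vec\sigma=(\sigma_i)_{i\in N}$.

**Assumption 2.1.** Each agent $i$ has a utility function $u_i\in U(\sigma_i)$, where $U(\sigma)$ is the set of functions $u:A\to\mathbb R_+$ that are nonincreasing along $\sigma$ and satisfy $\sum_a u(a)=1$.

In particular, $u_i(a)\le1/\sigma_i(a)$. Let $w(a)=\frac1n\sum_i u_i(a)$ be the average welfare of $a$, so that $\sum_a w(a)=1$. For a randomized social choice function $f$, let $w(f)$ be the expected value of $w$ at its output. Define
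$$\operatorname{dist}(f,\vec\sigma)=\sup_{u_i\in U(\sigma_i),\ i\in N}\frac{\max_a w(a)}{w(f)},\qquad \operatorname{dist}(f)=\max_{\vec\sigma}\operatorname{dist}(f,\vec\sigma),$$
and $D(m)=\sup_n\min_f\operatorname{dist}(f)$. We use the following fact [4, Theorem 3.2]: if $n\ge\sqrt m$, then every $f$ has $\operatorname{dist}(f)=\Omega(\sqrt m)$.

A *query* $(i,r)$ returns $\sigma_i^{-1}(r)$. A function *uses $q$ queries* if it can be implemented by a randomized adaptive algorithm that makes at most $q$ queries in every execution. It *consults $k$ agents* if its queries, however many, concern at most $k$ agents in every execution. The expectation $w(f)$ includes the randomness of the queries.

Our upper bounds treat different positions separately. For $J\subseteq[m]$, let
$$w_J(a)=\frac1n\sum_{i:\,\sigma_i(a)\in J}u_i(a).$$
We say that $f$ *serves $J$ at cost $c$* if $w_J(a)\le c\,w(f)$ for all profiles, all consistent utilities and all $a$. Serving $[m]$ at cost $c$ means having distortion at most $c$. Let $f_0$ select an alternative uniformly at random, so that $w(f_0)=1/m$.

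**Observation 2.2.** The function $f_0$ serves the positions greater than $S$ at cost $m/S$. If $f$ runs $f_j$ with probability $c_j/c$, where $c=\sum_jc_j$, then $c\,w(f)=\sum_jc_jw(f_j)$. Hence a union of sets can be served at the sum of their costs, using only the maximum of their numbers of queries or agents.

The next lemma is the harmonic argument of [4], restricted to a set of positions.

**Lemma 2.3.** *One query suffices to serve a nonempty set $J$ at cost $\sqrt{mH_J}$, where $H_J=\sum_{r\in J}1/r$.*

**Proof.** Query a uniformly random agent at position $r\in J$ with probability $1/(rH_J)$, and output the answer. This selects $a$ with probability at least $w_J(a)/H_J$. An equal mixture with $f_0$ therefore has welfare at least
$$\frac12\left(\frac{w_J(a)^2}{H_J}+\frac1m\right)\ge\frac{w_J(a)}{\sqrt{mH_J}}.\qquad\square$$

In all our constructions, random agents are drawn uniformly and independently, with replacement.

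## 3. The sampling model

We start with the lower bound.

**Theorem 3.1.** *For every $\varepsilon>0$ there is a $\rho_0$ such that the following holds. If $k\ge1$, $\sqrt m/k\ge\rho_0$ and $n\ge m^{3/2}$, then every $f$ that consults $k$ agents satisfies*
$$\operatorname{dist}(f)\ge(1-\varepsilon)\sqrt{\tfrac m2\ln\tfrac{\sqrt m}k}.$$

We hide a good alternative among decoys. A function only needs to select it with probability about $1/\sqrt m$, so even rare events could give it away. We therefore compare probabilities multiplicatively. To make this possible, the good alternative appears slightly *less* often than the decoys in its position.

**Proof.** Let $\rho=\sqrt m/k$. All $o(\cdot)$ terms refer to $\rho\to\infty$ and are uniform in $k$, $m$ and $n$; note that $m\ge\rho^2$. Set
$$\delta=\frac1{\ln\rho},\quad R=\lfloor\delta\sqrt\rho\rfloor,\quad H=\sum_{r=1}^R\frac1r,\quad h=\sqrt{\frac Hm},\quad M=\lceil m^{3/4}\rceil .$$
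Then $H=(\frac12+o(1))\ln\rho$ and $h/M=o(1/m)$. For large $\rho$,
$$khR^2\le\delta^2\sqrt H\le\delta\le\tfrac12.\tag{1}$$

Choose disjoint sets $P_1,\dots,P_R,Q_1,\dots,Q_R\subseteq A$ with $|P_r|=\lceil1/(hr)\rceil$ and $|Q_r|=M$, and let $C$ be their union. This is possible because $R\le\delta m^{1/4}$ gives $|C|\le\sqrt{mH}+R(M+1)=o(m)$. Let $F=A\setminus C$.

A *list* is a sequence of $R$ distinct members of $C$. It represents the ranking that starts with the list, continues with $F$ in a fixed order, and ends with the rest of $C$ in a fixed order. We use the following distributions over lists.

- Under $\mu_0$, the entries are independent, and entry $j$ is uniform in $P_j$.
- For $a\in P_r$, put $p=1/|P_r|$. Under $\mu_a$, the list is *special* with probability $(1-\delta)p$. Its entry $r$ is then $a$, and the other entries are independent, with entry $j$ uniform in $Q_j$ for $j<r$ and uniform in $P_j$ for $j>r$. Otherwise the list is *ordinary*, and is drawn from $\mu_0$ conditioned on not containing $a$.

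To generate a profile, draw $n$ independent lists from one of these distributions. Then rename their entries by a single uniformly random permutation $\pi$ of $C$, extended by the identity on $F$.

Given $\pi$, each newly consulted agent supplies a fresh independent list. We may thus regard the output of $f$ as a randomized function of $\pi(L)$, where $L$ is a sample of $k$ independent lists. Let $\Psi(L)$ be $\pi^{-1}$ applied to this output. Since $\pi$ is uniform, $\Psi(\kappa(L))$ and $\kappa(\Psi(L))$ have the same distribution for each fixed $L$ and each permutation $\kappa$ of $C$. Write $\Pr_0$ and $\Pr_a$ for probabilities under $\mu_0$ and $\mu_a$.

**Claim 3.2.** *For $a\in P_r$ and $E\in\{\{a\},F\}$,*
$$\Pr\nolimits_a[\Psi\in E]\le\frac{\Pr_0[\Psi\in E]}{1-\delta}+\frac1M.$$

*Proof.* Let $I\subseteq[k]$ index the sampled lists that contain $a$, and let $t=|I|$. By (1) we have $kp\le\delta$. So for each value of $I$,
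$$\Pr\nolimits_a[I]\le(1-\delta)^tp^t\le(1-\delta)^{t-1}\Pr\nolimits_0[I].\tag{2}$$

Call the entries in positions $1,\dots,r-1$ of the lists in $I$ *free*, and let $Y$ denote all other entries. Given $I$, the distribution of $Y$ is the same under $\mu_0$ and $\mu_a$. Call $L$ *clean* if the alternative in each free entry occurs only once in $L$.

Two clean samples with the same $(I,Y)$ differ by a permutation of $C$ that fixes $a$. They therefore give the same probability $\psi(I,Y)$ to the event $\Psi\in E$.

Under $\mu_0$, condition on $(I,Y)$ and reveal the free entries one at a time. An entry in position $j$ avoids $Y$ and the previously revealed entries with probability at least $1-k/|P_j|\ge1-khj$. By (1), the sample is clean with conditional probability at least $(1-\delta)^t$. Together with (2), this gives
$$\begin{aligned}
\Pr\nolimits_a[\Psi\in E,\ L\text{ clean}]&\le\sum_I\Pr\nolimits_a[I]\;\mathbb E[\psi\mid I]\\
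&\le\frac1{1-\delta}\sum_I\Pr\nolimits_0[I](1-\delta)^{|I|}\,\mathbb E[\psi\mid I]\le\frac{\Pr_0[\Psi\in E]}{1-\delta}.
\end{aligned}$$
Under $\mu_a$, the sample fails to be clean only if two special lists share a member of some $Q_j$. This has probability at most $k^2p^2R/M\le k^2h^2R^3/M\le1/M$. $\square$

Let $\alpha=\Pr_0[\Psi\in F]$. Since $\sum_r|P_r|\ge H/h$, there are $r$ and $a\in P_r$ with
$$\Pr\nolimits_0[\Psi=a]\le(1-\alpha)h/H.$$
Generate the profile from $\mu_a$. Special agents divide their utility equally among their top $r$ alternatives. Ordinary agents divide it equally among their top $R+|F|$.

Let $v(b)$ be an agent's expected utility for $\pi(b)$, given $\pi$. It does not depend on $\pi$. Using $hR\le\delta$, we have:

- $v(a)=(1-\delta)/(r|P_r|)$, so $\frac{1-\delta}{1+\delta}h\le v(a)\le h$;
- $v(b)\le1/|F|$ for $b\in F$;
- $v(b)\le h/M=o(1/m)$ for $b\in Q_j$;
- $v(b)\le\frac1{(|P_j|-1)|F|}\le\frac{2\delta}{|F|}=o(1/m)$ for $b\in P_j\setminus\{a\}$, as only ordinary agents value $b$.

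By Claim 3.2,
$$\sum_b\Pr\nolimits_a[\Psi=b]\,v(b)\le\frac1{1-\delta}\left(\frac{(1-\alpha)h^2}H+\frac\alpha{|F|}\right)+o(1/m)=\frac{1+o(1)}m.\tag{3}$$

Given $\pi$, the event that agent $i$ is not consulted and the output is $\pi(b)$ is independent of her list. So unconsulted agents contribute at most the left side of (3) to $\mathbb E[w(f)]$. Consulted agents contribute at most $k/n\le1/(\rho m)$.

Every realized profile satisfies $w(\pi(a))\le\operatorname{dist}(f)\,w(f)$. Taking expectations yields
$$\operatorname{dist}(f)\ge(1-o(1))\,hm=(1-o(1))\sqrt{mH}.\qquad\square$$

The bound is tight, including its constant, as soon as two agents can be consulted.

**Theorem 3.3.** *For every $n$ and $2\le k\le\sqrt m$, there is an $f$ that consults $k$ agents and satisfies*
$$\operatorname{dist}(f)\le\sqrt{\tfrac m2\ln\tfrac{\sqrt m}k}+50\sqrt m.$$

**Proof.** Let $s=k-1$ and $R=\lceil(\sqrt m/s)^{1/2}\rceil\le2(2\sqrt m/k)^{1/2}$. Lemma 2.3 serves $[R]$ at cost at most $\sqrt{(m/2)\ln(\sqrt m/k)}+2\sqrt m$.

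For $j\ge1$, put
$$r=2^jR,\qquad J=(r/2,r]\cap[m],\qquad\eta=3\cdot2^{-j/4},\qquad B=\eta\sqrt m.$$
We will serve $J$ at cost $3B$. These costs sum to less than $48\sqrt m$, so the theorem follows from Observation 2.2.

Let $\theta=16\sqrt m/(\eta^3r^2s)$. From $r^2s\ge4^j\sqrt m$ and $r\ge2^j$ we get
$$\theta\le\min\{1,\eta^2/4\},\qquad s\theta r/B\le1/2.\tag{4}$$
Define two functions.

- The function $f_1$ outputs a uniformly random alternative from the top $\min\{r,m\}$ positions of a random agent.
- In $f_2$, each of $s$ random agents nominates each alternative in her top $\min\{r,m\}$ positions independently with probability $\theta$. One more random agent, the *judge*, selects her favorite nominee. If there is no nominee, the output is arbitrary.

Fix $a$. Let $\varphi(b)$ be the fraction of agents with $\sigma_i(b)\le r$, extended additively to sets, and let $T_i=\{b:\sigma_i(b)\le\sigma_i(a)\}$. An agent with $\sigma_i(a)\in J$ is *covered* if $\varphi(T_i)\ge r/B$, and *uncovered* otherwise. A covered agent gets expected utility at least $u_i(a)/B$ from $f_1$. So covered agents contribute at most $Bw(f_1)$ to $w_J(a)$.

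Let $\beta n$ be the number of uncovered agents, and let $z\le2\beta/r$ be their contribution. If $z\le B/m$, then $z\le Bw(f_0)$. Otherwise $\beta>\eta r/(2\sqrt m)$, and each uncovered $i$ has $\varphi(T_i)<r/B<2\beta/\eta^2$.

Consider such an $i$. Since $\varphi(a)\ge\beta$, a given nominator names $a$ and no other member of $T_i$ with probability at least
$$\theta\varphi(a)-\theta^2\varphi(T_i)\ge\theta\beta/2.$$
The other nominators name nothing in $T_i$ with probability at least $1-s\theta\varphi(T_i)\ge1/2$. Both estimates use (4). The resulting $s$ events are disjoint, and in each of them judge $i$ selects $a$. Hence
$$\Pr[f_2=a]\ge\frac{s\theta\beta^2}4\ge\frac{s\theta\eta^2r^2}{16m}=\frac1B,$$
and $z\le w(a)\le Bw(f_2)$.

In either case $w_J(a)\le B\,(w(f_0)+w(f_1)+w(f_2))$, as required. $\square$

## 4. The query model

By Theorem 3.1, distortion $O(\sqrt m)$ in a large electorate requires information from $\Omega(\sqrt m)$ agents. Our main theorem shows that the same order of *single entries* brings us arbitrarily close to the unrestricted optimum.

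**Theorem 4.1.** *For all $n$, $m$ and $\varepsilon\in(0,1]$, there is a randomized social choice function $f$ that uses $O(\varepsilon^{-7}\sqrt m)$ queries and satisfies*
$$\operatorname{dist}(f)\le D(m)+\varepsilon\sqrt m.$$
*There is also an explicit function with the same query bound and distortion at most $(2/\sqrt3+\varepsilon)\sqrt m$, which takes $\operatorname{poly}(m,1/\varepsilon)$ arithmetic operations and random draws.*

Since $D(m)=\Omega(\sqrt m)$, the first bound is $(1+O(\varepsilon))D(m)$. The full proof is in Appendix A. In this section we prove one of its two ingredients, which on its own gives a weaker bound of $3\sqrt m+1$. The idea is to draw positions with *inverse-square* probabilities, and to let one more agent choose among the answers.

**Lemma 4.2.** *Let $s\ge1$ and $S\le m$ be integers, let $\emptyset\ne J\subseteq[S]$, and let $Z=\sum_{r\in J}r^{-2}$. Then $s+S$ queries suffice to serve $J$ at cost $s+(eZm^2/s)^{1/3}$.*

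**Proof.** To draw a *nominee*, query a random agent at position $r\in J$ with probability $1/(Zr^2)$. Let $\nu$ be the distribution of the answer. The function $f_1$ outputs one nominee. The function $f_2$ draws $s$ independent nominees, reads the top $S$ positions of a random judge, and outputs the highest nominee found there. If there is none, its output is arbitrary.

Fix $a$, and let $T_i=\{b:\sigma_i(b)\le\sigma_i(a)\}$. Among agents with $\sigma_i(a)\in J$, those with $\nu(T_i)\ge1/s$ contribute at most $s\,w(f_1)$ to $w_J(a)$. Let $N'$ be the set of the others, and let $z$ be their contribution. By the Cauchy–Schwarz inequality,
$$z^2\le\Big(\frac1n\sum_{i\in N'}\frac1{\sigma_i(a)}\Big)^2\le\frac{|N'|}n\cdot Z\nu(a).$$

A judge $i\in N'$ selects $a$ whenever one draw equals $a$ and the other draws avoid $T_i$. This has probability at least $s\nu(a)(1-1/s)^{s-1}\ge s\nu(a)/e$. Consequently $\Pr[f_2=a]\ge sz^2/(eZ)$. As $w(a)\ge z$, we obtain $w(f_2)\ge sz^3/(eZ)$.

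With $\tau=(eZ/(sm))^{1/3}$, the AM–GM inequality gives
$$z\le\frac{2\tau}3+\frac{z^3}{3\tau^2}\le\frac{2\tau m}3\,w(f_0)+\frac{\tau m}3\,w(f_2).$$
By Observation 2.2, a mixture of $f_0$, $f_1$ and $f_2$ serves $J$ at cost $s+\tau m$. $\square$

**Proof of the weaker bound.** Take $s=\lceil\sqrt m\rceil$, $S=\min\{m,\lceil3\sqrt m\rceil\}$ and $J=[S]$, and serve any remaining positions by $f_0$. This uses at most $4\sqrt m+2$ queries. Since $Z\le\pi^2/6$, the distortion is at most
$$\sqrt m+1+(e\pi^2/6)^{1/3}\sqrt m+\sqrt m/3\le3\sqrt m+1.\qquad\square$$

The same lemma gives the tradeoff for smaller budgets.

**Theorem 4.3.** *Let $q\ge1$ and $n\ge m^{3/2}$. The optimal distortion among functions that use $q$ queries is*
$$\Theta\Big(\sqrt{m\log\big(2+\sqrt m/q\big)}\Big).$$
*The same holds for functions that consult $q$ agents. The upper bounds hold for every $n$.*

**Proof.** A function that uses $q$ queries consults $q$ agents. It therefore suffices to prove the lower bound for agents and the upper bound for queries.

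The lower bound follows from Theorem 3.1 when $\sqrt m/q$ exceeds a large constant, and from the $\Omega(\sqrt m)$ bound of [4] otherwise.

For the upper bound, if $q=1$ or $m<4$, apply Lemma 2.3 to $[m]$. Otherwise we may assume $2\le q\le\sqrt m$, by reducing $q$ to $\lfloor\sqrt m\rfloor$ if necessary. Put $s=S=\lfloor q/2\rfloor$ and $R=\lceil\sqrt m/s\rceil$.

The positions in $(R,S]$, if there are any, have $Z\le1/R$. Lemma 4.2 serves them at cost at most $2\sqrt m$ with $q$ queries. The function $f_0$ serves the positions greater than $\sqrt m$ at cost $\sqrt m$. The remaining set $J$ lies in $[1,R]\cup(S,\sqrt m]$, so
$$H_J\le1+\ln R+\ln(\sqrt m/S)=O\big(\log(2+\sqrt m/q)\big).$$
Lemma 2.3 and Observation 2.2 complete the proof. $\square$

## 5. Discussion

For unit-sum utilities and $n\ge m^{3/2}$, order $\sqrt m$ answers are necessary and sufficient to come within any fixed factor $1+\varepsilon$ of the optimal worst-case distortion. At every budget, complete rankings improve on single entries by at most a constant factor in distortion.

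Several questions remain. We have not optimized the dependence on $\varepsilon$ in Theorem 4.1, and we do not claim that the function attaining $D(m)+\varepsilon\sqrt m$ is efficiently computable. Our benchmark is the optimum in the worst case over profiles. It would be interesting to know how many queries are needed to compete with the optimal lottery on *each* profile, which can be computed from complete information [4, 8]. Finally, Theorem 3.1 assumes a large electorate, and the tradeoff for small $n$ may be different.

## Appendix A. Proof of Theorem 4.1

Lemma 4.2 serves all positions beyond a large constant at a cost that is a small multiple of $\sqrt m$. The remaining task is to serve the first few positions at a cost close to $D(m)$.

For $x\in\mathbb R_+^A$, write $|x|=\sum_ax(a)$, and define
$$g_\sigma(a,x)=\max_{u\in U(\sigma)}\big(u(a)-\langle x,u\rangle\big).$$
This function is continuous, convex and nonincreasing in $x$. It satisfies
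$$-|x|/m\le g_\sigma(a,x)\le1/\sigma(a),\tag{5}$$
where the lower bound comes from the uniform $u$. The maximum is attained at one of the $m$ extreme points of $U(\sigma)$, which are uniform on the prefixes of $\sigma$. So $g_\sigma$ is easy to evaluate.

A *$d$-response* assigns to each distribution $\lambda$ over $A$ a vector $x_\lambda\ge0$ with $|x_\lambda|=d$, such that
$$\sum_a\lambda(a)\,g_\sigma(a,x_\lambda)\le0\quad\text{for every ranking }\sigma.\tag{6}$$

**Lemma A.1.** *There is a $D(m)$-response. Moreover, $x_\lambda(a)=\sqrt{m/3}\,(\lambda(a)+1/m)$ defines a $2\sqrt{m/3}$-response.*

**Proof.** Fix $\lambda$. Let $\mu$ be a rational distribution over rankings, and take a profile with these frequencies. Some lottery $p$ has distortion at most $D(m)$ on this profile. Put $x=D(m)p$. For any $a$, give each agent a utility function attaining $g_{\sigma_i}(a,x)$. Then
$$\sum_\sigma\mu(\sigma)g_\sigma(a,x)=w(a)-D(m)\langle p,w\rangle\le0.$$
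It follows that
$$\min_{x\ge0,\ |x|=D(m)}\ \sum_\sigma\mu(\sigma)\sum_a\lambda(a)g_\sigma(a,x)\le0$$
for rational $\mu$, and by continuity for all $\mu$. The objective is continuous, convex in $x$ and linear in $\mu$, and both domains are compact and convex. The minimax theorem [5, 14] therefore gives a single $x$ that works for all $\mu$, which is (6).

For the second statement, put $B=\sqrt{m/3}$ and fix $\sigma$. Let $y_r=B\lambda(\sigma^{-1}(r))$ and $Y_r=y_1+\dots+y_r$. Write $t_+=\max\{t,0\}$. If $\sigma(a)=r$ and $u\in U(\sigma)$, then $\langle x_\lambda,u\rangle\ge Y_ru(a)+B/m$. Hence $g_\sigma(a,x_\lambda)\le(1-Y_r)_+/r-B/m$.

With $t=(1-y_1)_+$, bounding the terms with $r\ge2$ by an integral gives
$$\sum_r\frac{y_r(1-Y_r)_+}r\le t(1-t)+\frac12\int_{y_1}^\infty(1-\xi)_+\,d\xi=t-\frac34t^2\le\frac13.$$
The left side of (6) is thus at most $1/(3B)-B/m=0$. $\square$

**Lemma A.2.** *Suppose there is a $d$-response with $d\le4\sqrt m$. For all integers $k\ge1$ and $R\in[m]$, and all $\Gamma>0$, $kR$ queries suffice to serve $[R]$ at cost*
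$$c=d+\frac{18k}{\Gamma^2}+\frac{m(\Gamma+1)}k.$$

**Proof.**

*The procedure.* Start with $G_0=0\in\mathbb R^A$. For $t=1,\dots,k$:

1. Let $\lambda_t=G_{t-1}/|G_{t-1}|$, or any distribution if $G_{t-1}=0$.
2. Obtain $x_t$ from $x_{\lambda_t}$ by adding 1 to each coordinate $a$ with $G_{t-1}(a)\ge\Gamma$.
3. Read the top $R$ positions of a new random agent $i_t$. Complete them to a ranking $\hat\sigma_t$ by listing the other alternatives in nondecreasing order of $x_t$.
4. For each $a$, set
$$\ell_t(a)=\max\{g_{\hat\sigma_t}(a,x_t),\,-d/m\},\qquad G_t(a)=\big(G_{t-1}(a)+\ell_t(a)\big)_+.$$

Finally, select $b$ with probability proportional to
$$y(b)=\frac{\Gamma+1}k+\frac1k\sum_{t=1}^kx_t(b).$$

*Few coordinates reach $\Gamma$.* By monotonicity and (5), $\ell_t(a)\le g_{\hat\sigma_t}(a,x_{\lambda_t})$. So (6) gives $\langle G_{t-1},\ell_t\rangle\le0$. Also $-d/m\le\ell_t(a)\le1/\hat\sigma_t(a)$, whence
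$$\|\ell_t\|_2^2\le d^2/m+\pi^2/6\le18.$$
Therefore
$$\|G_t\|_2^2\le\|G_{t-1}+\ell_t\|_2^2\le\|G_{t-1}\|_2^2+18.$$
At any time, at most $18k/\Gamma^2$ coordinates are at least $\Gamma$. Hence $|y|\le c$ in every execution.

*No coordinate exceeds $\Gamma+1$.* If $G_{t-1}(a)\ge\Gamma$, then $x_t(a)\ge1$, and so $\ell_t(a)\le0$. Otherwise $\ell_t(a)\le1$. By induction $G_t(a)\le\Gamma+1$ for all $t$. Since $G_t\ge G_{t-1}+\ell_t$, we get
$$\sum_{t=1}^k\ell_t(a)\le G_k(a)\le\Gamma+1.\tag{7}$$

*From the sample to the electorate.* Fix consistent utilities and an alternative $a$. Let $u=u_{i_t}$, and let $\hat u\in U(\hat\sigma_t)$ assign the same sequence of values along $\hat\sigma_t$. The two functions agree on the top $R$ alternatives. On the others, $\hat u$ pairs larger utilities with smaller coordinates of $x_t$. So $\langle x_t,\hat u\rangle\le\langle x_t,u\rangle$ by the rearrangement inequality, and
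$$\ell_t(a)\ge\hat u(a)-\langle x_t,\hat u\rangle\ge u(a)\,\mathbf 1[\sigma_{i_t}(a)\le R]-\langle x_t,u\rangle.$$

The vector $x_t$ is determined before $i_t$ is drawn. Hence $\mathbb E[\ell_t(a)]\ge w_{[R]}(a)-\mathbb E\langle x_t,w\rangle$. Averaging over $t$, and using (7) and $|w|=1$, we conclude that
$$w_{[R]}(a)\le\mathbb E\langle y,w\rangle\le c\;\mathbb E\frac{\langle y,w\rangle}{|y|}=c\,w(f).\qquad\square$$

**Completing the proof.** Take either response from Lemma A.1, with $d=D(m)$ or $d=2\sqrt{m/3}$. Both satisfy $d\le4\sqrt m$, since $D(m)\le3\sqrt m+1$ by Section 4. Put $\eta=\varepsilon/43$, and
$$k=\lceil\eta^{-3}\sqrt m\rceil,\quad\Gamma=\eta^{-2},\quad R=\min\{m,\lceil\eta^{-4}\rceil\},\quad S=\min\{m,\lceil\sqrt m/\eta\rceil\}.$$

- Lemma A.2 serves $[R]$ at cost at most $d+36\eta\sqrt m+2\eta\sqrt m$, using $kR=O(\eta^{-7}\sqrt m)$ queries.
- If $R<S$, then $m>R\ge\eta^{-4}$, so $s=\lceil\eta\sqrt m\rceil\le2\eta\sqrt m$. The positions in $(R,S]$ have $Z\le\eta^4$. Lemma 4.2 serves them at cost at most $(2+e^{1/3})\eta\sqrt m\le4\eta\sqrt m$, using $O(\sqrt m/\eta)$ queries.
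- If $S<m$, then $f_0$ serves the positions greater than $S$ at cost at most $\eta\sqrt m$.

By Observation 2.2, a mixture of these functions has distortion at most $d+43\eta\sqrt m=d+\varepsilon\sqrt m$ and uses $O(\varepsilon^{-7}\sqrt m)$ queries. With the explicit response, the whole procedure takes $\operatorname{poly}(m,1/\varepsilon)$ arithmetic operations and random draws. $\square$

## References

[1] U. Bhaskar, V. Dani, A. Ghosh, Truthful and near-optimal mechanisms for welfare maximization in multi-winner elections, in: AAAI, 2018.

[2] D. Blackwell, An analog of the minimax theorem for vector payoffs, Pac. J. Math. 6 (1956) 1–8.

[3] A. Borodin, D. Halpern, M. Latifian, N. Shah, Distortion in voting with top-t preferences, in: IJCAI, 2022.

[4] C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A.D. Procaccia, O. Sheffet, Optimal social choice functions: A utilitarian view, Artif. Intell. 227 (2015) 190–213.

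[5] M. Sion, On general minimax theorems, Pac. J. Math. 8 (1958) 171–176.

[6] N. Cesa-Bianchi, A. Conconi, C. Gentile, On the generalization ability of on-line learning algorithms, IEEE Trans. Inf. Theory 50 (2004) 2050–2057.

[7] Y. Cheng, Z. Jiang, K. Munagala, K. Wang, Group fairness in committee selection, ACM Trans. Econ. Comput. 8 (4) (2020).

[8] S. Ebadian, A. Filos-Ratsikas, M. Latifian, N. Shah, Computational aspects of distortion, arXiv:2611.05257, 2026.

[9] S. Ebadian, A. Kahng, D. Peters, N. Shah, Optimized distortion and proportional fairness in voting, ACM Trans. Econ. Comput. (2024); arXiv:2205.15760.

[10] B. Fain, A. Goel, K. Munagala, N. Prabhu, Random dictators with a random referee: Constant sample complexity mechanisms for social choice, in: AAAI, 2019; arXiv:1811.04786.

[11] S. Gross, E. Anshelevich, L. Xia, Vote until two of you agree: Mechanisms with small distortion and sample complexity, in: AAAI, 2017.

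[12] S. Hart, A. Mas-Colell, A simple adaptive procedure leading to correlated equilibrium, Econometrica 68 (2000) 1127–1150.

[13] D. Mandal, A.D. Procaccia, N. Shah, D.P. Woodruff, Efficient and thrifty voting by any means necessary, in: NeurIPS, 2019.

[14] J. von Neumann, Zur Theorie der Gesellschaftsspiele, Math. Ann. 100 (1928) 295–320.

[15] A.D. Procaccia, J.S. Rosenschein, The distortion of cardinal preferences in voting, in: CIA, 2006, pp. 317–331.

[16] O. Tammelin, Solving large imperfect information games using CFR+, arXiv:1407.5042, 2014.

[17] P. Valiant, Testing symmetric properties of distributions, SIAM J. Comput. 40 (2011) 1927–1968.
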